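\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Error Profiles for Contextual Search\\ via Cascaded Trackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual search, a learner guesses the inner products of a hidden vector $v\in[0,1]^d$ with adversarial unit vectors and is told only whether each guess was too high. Paes Leme and Schneider bounded the sum of the errors by $O(d^4)$, and the optimal order is now known to be $d$. We determine what can be guaranteed about the entire distribution of the errors. Up to universal constants, we characterize the functions $B$ for which one randomized learner makes, for every $\eps$ at once, at most $B(\eps)$ errors of size at least $\eps$ in expectation. The characterization counts iterations of the map $\eps\mapsto\sqrt{d/B(\eps)}$, and it shows that different scales must be traded against each other. Every feasible trade-off is attained with $O(d^2\log(2dt))$ arithmetic operations in round $t$.

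We also find the minimax regret of every power loss $|x|^\beta$. It is $\Theta(d)$ for $\beta<2$, $\Theta(d\log d/\log\log d)$ for $\beta=2$, and $\Theta(d^{\beta/2}\log\log d)$ for $\beta>2$. No deterministic learner attains the last two rates.
\end{abstract}

\section{Introduction}

Binary search for a number in $[0,1]$ has bounded total error, but it guarantees more than that. For every $\eps\le1$, at most $\log_2(1/\eps)$ of its guesses miss by $\eps$ or more. There is therefore no need to decide in advance whether many small errors or a few large ones are the greater concern.

We ask what remains of this guarantee in \emph{contextual search}. Here a vector $v\in[0,1]^d$ is hidden. In round $t$ an adversary shows a unit vector $u_t$, the learner guesses a number $p_t$, and the learner is told whether $p_t\le\ip{u_t}{v}$. The error $e_t=|\ip{u_t}{v}-p_t|$ is never revealed, and it can be of order $\sqrt d$.

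The main theorem of Paes Leme and Schneider \cite{PLS} for the symmetric loss states that $\sum_t e_t=O(d^4)$ is achievable for every horizon. In this normalization, Liu, Paes Leme and Schneider \cite{LPS} lowered the bound to $O(d^{3/2}\log d)$. The optimal order $O(d)$ was reached recently by Cosson et al.\ \cite{Cosson} and by Sakaue \cite{SakaueSmall}, the latter building on Gupta et al.\ \cite{Gupta}. (These later papers place $v$ in the unit ball, so we have multiplied their bounds by $\sqrt d$.) A bound on the sum says little about large errors. For instance, it allows $\sqrt d$ errors of order $\sqrt d$.

Let $N(\eps)$ be the number of rounds with $e_t\ge\eps$, so that $\sum_te_t=\int_0^\infty N(\eps)\,d\eps$. We replace the bound on this integral by a complete description of the possible bounds on the integrand. Put
\[
M(\eps)=d\log(1+\eps^{-2}).
\]
For a nonincreasing function $B$, let $k_B(\eps)$ be the number of applications of $\eps\mapsto\sqrt{d/B(\eps)}$ that bring $\eps$ down to $1$. Our results are as follows.

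\begin{enumerate}
\item Up to universal constant factors in $B$ and $\eps$, a learner can guarantee $\E N(\eps)\le B(\eps)$ for all $\eps$ if and only if
\[
B(\eps)\ge M(\eps)\quad(0<\eps\le\sqrt d)
\qquad\text{and}\qquad
B(\eps)\ge \frac{d}{\eps^2}\,k_B(\eps)\quad(1\le\eps\le\sqrt d).
\]
This is the content of Theorems \ref{thm:upper} and \ref{thm:lower}. The algorithm does not need the horizon and uses $O(d^2\log(2dt))$ arithmetic operations in round $t$.

\item One choice of $B$ gives a single learner with $\E N(\eps)=O(d\log(2/\eps))$ for $\eps\le1$ and $\E N(\eps)=O\bigl(\frac d{\eps^2}\cdot\frac{\log\eps}{\log\log\eps}\bigr)$ for large $\eps$. Integration recovers the optimal symmetric regret $O(d)$. For large $\eps$, no deterministic learner matches this count, even when it is designed for that one value of $\eps$.

\item The minimax regret of the loss $e_t^\beta$, for which \cite{PLS} proves the bound $O_{d,\beta}(1)$, is
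\[
\Theta_\beta(d)\ \ (0<\beta<2),\qquad
\Theta\Bigl(\frac{d\log d}{\log\log d}\Bigr)\ \ (\beta=2),\qquad
\Theta_\beta\bigl(d^{\beta/2}\log\log d\bigr)\ \ (\beta>2).
\]
For comparison, the optimal bound on $\sum_te_t$ gives only $O_\beta(d^{(\beta+1)/2})$ when $\beta>1$.
\end{enumerate}

The order of the regret for $\beta=1$ was already optimal and is unchanged here. We do not treat the pricing loss, which is the subject of the other main theorem of \cite{PLS}.

\paragraph{Techniques}
Our building block is a \emph{tracker}, which keeps a center and a positive definite matrix. It guesses on a random side of its center and makes a rank-one expansion or contraction according to the answer. This mechanism is due to Cosson et al.\ \cite{Cosson}, who analyze it with the trace of a matrix square root. Random two-sided guesses appear earlier in \cite{LPS}.

We give each tracker a target accuracy $\rho$, stop contracting once that accuracy is reached, and use a regularized log-determinant as the potential. The tracker then declares itself uncertain in only $O(M(\rho))$ rounds in expectation. In the other rounds, its errors that are much larger than $\rho$ have expected sum of squares $O(\rho^2M(\rho))$. We arrange trackers in a cascade, in which an uncertain tracker must keep its guesses close to the center of the next coarser one. Each level of the cascade permits about $d/\eps^2$ further errors of size $\eps$, and $k_B(\eps)$ is the number of levels that the budget $B$ forces us to use.

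The lower bound shows that these levels cannot be avoided. The adversary hides a large coordinate among decoys that produce the same answers as long as the guesses are small. A learner who guesses high enough to tell them apart pays at a finer scale. A learner who does not pays for the same large coordinate again and again.

\paragraph{Applications and Other Related Work}
Contextual search grew out of posted pricing \cite{KL,CLP}. Our rapidly decreasing accuracies follow the use of doubly exponential scales in \cite{KL,PLS,LPS}. Another motivation given in \cite{PLS} is personalized dosing, where one large error may be much worse than many small ones.

For one prescribed $\eps$, Lobel, Paes Leme and Vladu \cite{LPV} prove $N(\eps)=O(d\log(d/\eps))$. The density method of Paes Leme, Podimata and Schneider \cite{PPS} gives $O(d\log(2\sqrt d/\eps))$ in our normalization. Corollary \ref{cor:single} shows that the optimum for randomized learners is $\Theta(M(\eps))$. Our warm-up for the squared loss combines the perceptron argument \cite{Novikoff} with matrix exponential weights \cite{TRW}. Matrix weights at several scales were used by Sakaue \cite{SakaueMatrix} for the related problem of online inverse optimization.

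\paragraph{Paper organization}
Section \ref{sec:prelim} gives the definitions, and Section \ref{sec:oned} proves the lower bound for a single scale. Section \ref{sec:squared} solves the special case of the squared loss. Section \ref{sec:trackers} introduces trackers, and Section \ref{sec:main} proves both directions of the characterization. Section \ref{sec:det} shows that randomization is needed. Section \ref{sec:losses} derives the consequences for particular loss functions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Contextual Search}

The adversary fixes $v\in[0,1]^d$. In each round $t=1,\dots,T$ it chooses a unit vector $u_t$, possibly depending on the earlier rounds. Write $\theta_t=\ip{u_t}{v}$. The learner chooses $p_t$, possibly at random, and receives the answer $y_t=+1$ if $p_t\le\theta_t$ and $y_t=-1$ otherwise. Its error is $e_t=|\theta_t-p_t|$, and $N(\eps)=|\{t\le T:e_t\ge\eps\}|$.

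The regret for a loss $F$ is $\E\sum_tF(e_t)$. The \emph{minimax regret} is the supremum over $T$ of the best worst-case regret for horizon $T$. Our upper bounds use only $\norm v\le\sqrt d$. Our lower bounds for randomized learners use vectors in the cube and contexts fixed before the game begins.

\subsection{Notation and framework}

Norms are Euclidean and logarithms are natural unless indicated. Constants are universal unless a subscript shows otherwise, and rates containing iterated logarithms refer to large $d$.

A \emph{profile} is a nonincreasing function $B:(0,\sqrt d]\to[1,\infty]$. Its map $\varphi_B(\eps)=\sqrt{d/B(\eps)}$ is nondecreasing. For $1\le\eps\le\sqrt d$, let $k_B(\eps)$ be the least $k\ge1$ for which the $k$-th iterate satisfies $\varphi_B^k(\eps)\le1$. Put $k_B(\eps)=\infty$ if there is no such $k$.

\begin{definition}
A profile $B$ is \emph{achievable} if for every horizon some learner has $\E N(\eps)\le B(\eps)$ for all $\eps\in(0,\sqrt d]$ against all adversaries. It is \emph{admissible} if
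\begin{align}
B(\eps)&\ge M(\eps) &&\text{for }0<\eps\le\sqrt d,\label{A1}\\
B(\eps)&\ge (d/\eps^2)\,k_B(\eps) &&\text{for }1\le\eps\le\sqrt d.\label{A2}
\end{align}
\end{definition}

Enlarging $B$ does not increase $k_B$, so it preserves admissibility.

Both of our algorithms use the following experiment. A \emph{probe} with center $\mu$ and radius $\rho>0$ draws a uniform sign $\xi$ and guesses $\mu+\xi\rho$. It \emph{succeeds} if the answer equals $\xi$. There are two possibilities:
\begin{itemize}
\item neither sign would succeed, and $|\theta_t-\mu|\le\rho$;
\item exactly one sign $\xi$ would succeed, and this sign satisfies $\xi(\theta_t-\mu)\ge\rho$.
\end{itemize}
To \emph{clip} a number to an interval is to replace it by the nearest point of the interval.

\section{One dimension and the single-scale lower bound}\label{sec:oned}

In one dimension, $j$ answers cannot locate a uniformly random number much more accurately than $2^{-j}$. Running independent copies of this problem on blocks of coordinates is a standard argument (compare \cite{LPV,PLS}). It gives condition \eqref{A1}.

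\begin{lemma}\label{lem:single}
Let $0<\eps\le\sqrt d$. For a sufficiently long horizon, every learner has an instance with $6\E N(\eps/8)\ge M(\eps)$. If $\eps\ge1$, the right side can be replaced by $d/\eps^2$.
\end{lemma}

\begin{proof}
Take integers $1\le n\le d$ and $j\ge1$, and form $\lfloor d/n\rfloor$ disjoint blocks of $n$ coordinates. Let $v$ be constant on each block, with independent uniform values in $[0,1]$. Present the normalized indicator of each block $j$ times. Its inner product with $v$ is uniform on $[0,\sqrt n]$.

Given the learner's random seed and the other blocks, each of these $j$ guesses takes at most $2^{j-1}$ values. Its error is therefore below $\sqrt n\,2^{-j-2}$ with probability at most $1/4$. Hence
\[
\E N(\sqrt n\,2^{-j-2})\ge\tfrac34\,j\lfloor d/n\rfloor .
\]
For $\eps\ge1$, choose $n=\lceil\eps^2\rceil$ and $j=1$. This gives $\E N(\eps/8)\ge 3d/(16\eps^2)$, and $d/\eps^2\ge M(\eps)$. For $\eps<1$, choose $n=1$ and $j=\lfloor\log_2(2/\eps)\rfloor$, and use $M(\eps)\le d\log(1+4^j)\le2jd$.
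\end{proof}

\section{The squared loss}\label{sec:squared}

We begin with the squared loss, where a short argument shows how probes control errors whose size the learner never sees. A successful probe adds a large multiple of the squared error to an accumulated quadratic form, and a failed probe subtracts a small multiple. When the error is large the probe succeeds with probability $1/2$, so the additions dominate.

In this section only, divide $v$ and all guesses by $\sqrt d$, so that $\norm v\le1$. Let $b=\max\{4,\frac12\log\log(d+2)\}$. Algorithm \ref{alg:squared} starts with $x=0\in\R^d$ and the zero matrix $Y$ of order $d+1$.

\begin{algorithm}[h]
\caption{SquaredSearch (round $t$)}\label{alg:squared}
\begin{algorithmic}[1]
\STATE $\mu_t=\ip{u_t}{x}$ and $a_t=(u_t,-\mu_t)/\sqrt{1+\mu_t^2}$
\STATE $s_t=a_t^\top e^Ya_t/\tr e^Y$ and $\rho_t=\sqrt{s_t/b}$
\STATE probe with center $\mu_t$ and radius $\rho_t$, using the sign $\xi$
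\IF{the probe succeeds}
\STATE $x\leftarrow x+\xi\rho_tu_t$ and $b_t=b$
\ELSE
\STATE $b_t=-1$
\ENDIF
\STATE $Y\leftarrow Y+b_ta_ta_t^\top$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:squared}
In the original units, SquaredSearch has $\E\sum_te_t^2=O(d\log d/\log\log d)$.
\end{theorem}

\begin{proof}
Put $z_t=\theta_t-\mu_t$. A success lowers $\norm{x-v}^2$ by $2\rho_t\xi z_t-\rho_t^2\ge\rho_t^2$. Thus $\norm x\le2$ at all times, and the sum of $s_t=b\rho_t^2$ over successful rounds is at most $b$.

The Golden--Thompson inequality \cite{Golden,Thompson} states that $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ for symmetric matrices $A,A'$. Since $a_t$ is a unit vector, round $t$ multiplies $\tr e^Y$ by at most $1+(e^{b_t}-1)s_t$. At the end, therefore,
\[
\log\tr e^Y\le\log(d+1)+be^b-\tfrac12\sum_ts_t .
\]
Let $\psi=(v,1)/\sqrt{1+\norm v^2}$ and $\alpha_t=\ip{a_t}{\psi}$. Then $z_t^2/10\le\alpha_t^2\le z_t^2$. From $\psi^\top Y\psi\le\log\tr e^Y$ we get
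\[
\sum_t\bigl(b_t\alpha_t^2+\tfrac b2\rho_t^2\bigr)\le\log(d+1)+be^b .
\]
Condition on the past and on $u_t$. If neither sign would succeed, then $z_t^2\le\rho_t^2$ and the summand is at least $b\rho_t^2/4$. Otherwise $b_t$ has mean $(b-1)/2$. In both cases the summand has mean at least $b(z_t^2+\rho_t^2)/40$. The mean squared error of the probe is exactly $z_t^2+\rho_t^2$. Restoring the factor $d$, the regret is at most $40d\,(\log(d+1)/b+e^b)$.
\end{proof}

\section{Interlude: Trackers}\label{sec:trackers}

A \emph{tracker of accuracy $\rho>0$} has a state $(x,P)$, where $x\in\R^d$ and $P$ is positive definite. Initially $x=0$ and $P=I/(1+\rho^2)$. For a context $u$ it computes
\[
\mu=\ip ux,\qquad \sigma=\sqrt{u^\top P^{-1}u},\qquad r=\max\{\sigma,4\rho\}.
\]
It is \emph{active} on $u$ if $\sigma>4\rho$, and \emph{quiet} otherwise. When it is called, it draws a uniform sign $\xi$, proposes the guess $\mu+\xi r/2$, and receives a report $y\in\{-1,+1\}$. It then updates its state as follows:
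\begin{align*}
&\text{if }y=\xi: && x\leftarrow x+\frac{\xi}{2r}P^{-1}u,\quad\text{and then}\quad P\leftarrow P-\frac{uu^\top}{16r^2};\\
&\text{if }y\ne\xi\text{ and it is active}: && P\leftarrow P+\frac{uu^\top}{32r^2}.
\end{align*}
In the remaining case the state is unchanged. The Cauchy--Schwarz inequality gives $uu^\top\preceq\sigma^2P$. Hence the new matrix $P'$ satisfies
\begin{equation}\label{eq:slow}
\tfrac{15}{16}P\preceq P'\preceq\tfrac{33}{32}P ,
\end{equation}
and in particular it is positive definite.

We measure the tracker's progress by
\[
\Phi=(v-x)^\top P(v-x)+\tr(\rho^2P)-\log\det(\rho^2P)-d .
\]
This is nonnegative because $\lambda-\log\lambda\ge1$ for $\lambda>0$. Since $\norm v^2\le d$, its initial value is at most $M(\rho)$.

The report is \emph{truthful} if, for each $\xi$, it is the correct answer to the proposal. It is \emph{constant} if it does not depend on $\xi$. The cascade will sometimes give a constant report that is not truthful. The last part of the next lemma bounds the resulting damage, however far the tracker's center is from $v$.

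\begin{lemma}\label{lem:tracker}
Let $z=(\ip uv-\mu)/r$, and let $\Delta$ be the expected change of $\Phi$ in one call.
\begin{enumerate}
\item[(a)] If the tracker is quiet and the report is truthful, then $\Delta\le-\frac1{32}z^2\,\one\{|z|>\frac12\}$.
\item[(b)] If the tracker is active and the report is truthful, then $\Delta\le-\frac1{80}$.
\item[(c)] If the tracker is active and the report is constant, then $\Delta\le5-\frac1{80}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=\sigma^2/r^2\le1$, and suppose first that $y=\xi$. Moving $x$ changes the quadratic term by $-\xi z+s/4$. Updating $P$ then changes it by $-(z-\xi s/2)^2/16$. The trace term decreases, and the determinant term increases by $-\log(1-s/16)\le1/8$. The total change is at most
\begin{equation}\label{eq:success}
-\frac{z^2}{16}-\Bigl(1-\frac s{16}\Bigr)\xi z+\frac38 .
\end{equation}
For a truthful report we have $\xi z\ge1/2$, so \eqref{eq:success} is at most $-z^2/16$.

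Suppose next that $y\ne\xi$ and the tracker is active. Then $r=\sigma>4\rho$, and the change is
\begin{equation}\label{eq:failure}
\frac{z^2}{32}+\frac{\rho^2}{32\sigma^2}-\log\frac{33}{32}
\le\frac{z^2}{32}+\frac1{512}-\frac1{33}\le\frac{z^2}{32}-\frac1{40}.
\end{equation}

In case (a) the potential never increases, and when $|z|>1/2$ one of the two signs succeeds. This proves (a).

In case (b), if neither sign succeeds then $|z|\le1/2$, and $\Delta\le\frac1{128}-\frac1{40}\le-\frac1{80}$. Otherwise $\Delta\le\frac12(-\frac{z^2}{16}+\frac{z^2}{32}-\frac1{40})\le-\frac1{80}$.

In case (c) exactly one sign equals the report. Averaging \eqref{eq:success} and \eqref{eq:failure} gives $\Delta\le\frac12(-\frac{z^2}{32}+|z|+\frac38)\le\frac12(8+\frac38)$.
\end{proof}

\section{All scales at once}\label{sec:main}

We now prove the characterization. Section \ref{sec:upper} gives the algorithm. Section \ref{sec:lower} derives the converse from one inequality, the Hiding Lemma, whose proof is in Section \ref{sec:hiding}. Section \ref{sec:time} bounds the running time.

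\subsection{Admissible profiles are achievable}\label{sec:upper}

Fix an admissible profile $B$. Define budgets $M_l$ and accuracies $\rho_l$ for $l\ge0$ by
\begin{equation}\label{eq:levels}
M_0=1,\qquad M(\rho_l)=M_l,\qquad M_{l+1}=640\min\bigl\{B(\rho_l),\,\max\{d,M_l\}\bigr\}.
\end{equation}
Thus $\rho_l^2=1/(e^{M_l/d}-1)\le d/M_l$. By \eqref{A1} we have $M_{l+1}\ge640M_l$, so the accuracies decrease to zero. Algorithm \ref{alg:cascade} keeps one tracker of accuracy $\rho_l$ for each $l$.

\begin{algorithm}[h]
\caption{CascadeSearch (round $t$)}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE let $l+1$ be the index of the first tracker that is active on $u_t$; call $l$ the \emph{depth} of the round
\STATE let $\mu_l$ be the value $\mu$ computed by tracker $l$, and flip a fair coin
\IF{heads}
\STATE call tracker $l$, and let $p$ be its proposal
\ELSE
\STATE call tracker $l+1$, and let $p$ be its proposal clipped to $[\mu_l-3\rho_l,\mu_l+3\rho_l]$
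\ENDIF
\STATE guess $p$ clipped to $[-2\sqrt d,2\sqrt d]$
\STATE report the answer to the tracker that was called
\end{algorithmic}
\end{algorithm}

Because $|\theta_t|\le\sqrt d$, the final clipping does not change the answer or increase the error. Its only purpose is to ensure $e_t\le3\sqrt d$.

\begin{lemma}\label{lem:defined}
CascadeSearch is well defined, and round $t$ has depth $O(\log(2dt))$. Tracker $0$ is always quiet and satisfies $|\theta_t-\mu_0|<2\rho_0$.
\end{lemma}

\begin{proof}
We have $\rho_0^2\ge d/2$. In its initial state, tracker $0$ is therefore quiet on every context, and it proposes $\pm2\rho_0$ with $2\rho_0>\sqrt d$. These probes never succeed, so its state never changes.

If tracker $l$ is quiet in round $t$, then \eqref{eq:slow} gives $(32/33)^t(1+\rho_l^2)\le16\rho_l^2$. Hence $640^l\le M_l\le d(t+3)$. All trackers with larger budgets are active.
\end{proof}

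The next lemma shows that the rounds of depth $l$ are few, and that their errors above $6\rho_l$ have a small sum of squares.

\begin{lemma}\label{lem:cascade}
Let $D_l$ be the set of rounds of depth $l$. For every $l\ge0$,
\[
\E|D_l|\le320M_{l+1}
\qquad\text{and}\qquad
\E\sum_{t\in D_l}e_t^2\,\one\{e_t>6\rho_l\}\le2^{13}\rho_l^2M_l .
\]
\end{lemma}

\begin{proof}
In a round of depth $l$, put $z_t=(\theta_t-\mu_l)/(4\rho_l)$. Both the depth and $z_t$ are determined before the coin and the sign of that round are drawn. Let
\[
X_l=\E\sum_{t\in D_l}z_t^2\,\one\{|z_t|>1/2\}.
\]
Lemma \ref{lem:defined} gives $X_0=0$.

We follow the potential of tracker $l+1$. It is called with probability $1/2$ in each round of $D_l\cup D_{l+1}$, and in no other round. In rounds of $D_{l+1}$ it is quiet and its report is truthful.

In rounds of $D_l$ it is active. If $\mu_l-3\rho_l\le\theta_t<\mu_l+3\rho_l$, clipping does not change the answer, so the report is truthful. Otherwise all points of the clipping interval receive the same answer, so the report is constant. The second case requires $|z_t|\ge3/4$, and so it occurs in at most $2X_l$ rounds in expectation.

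The potential starts at no more than $M_{l+1}$ and stays nonnegative. Summing the bounds of Lemma \ref{lem:tracker} therefore gives
\[
\frac{X_{l+1}}{64}+\frac{\E|D_l|}{160}\le M_{l+1}+5X_l .
\]
If $X_l\le128M_l$, the right side is at most $2M_{l+1}$. By induction, $X_l\le128M_l$ and $\E|D_l|\le320M_{l+1}$ for all $l$.

Finally, in a round of $D_l$ we have $e_t\le|\theta_t-\mu_l|+3\rho_l$. If $e_t>6\rho_l$, it follows that $|z_t|>3/4$ and $e_t^2\le64\rho_l^2z_t^2$. This proves the second inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every admissible profile $B$ and every horizon, CascadeSearch satisfies
\[
\E N(6\eps)\le C\,B(\eps)\qquad\text{for all }0<\eps\le\sqrt d .
\]
\end{theorem}

\begin{proof}
Let $j$ be the first index with $\rho_j<\eps$. If $j>0$, the expected number of rounds of depth less than $j$ is $O(M_j)$ by Lemma \ref{lem:cascade}, and $M_j\le640B(\rho_{j-1})\le640B(\eps)$. By the same lemma, the other rounds contribute at most
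\[
\frac{2^{13}}{36\eps^2}\,S,\qquad\text{where } S=\sum_{l\ge j}\rho_l^2M_l ,
\]
to $\E N(6\eps)$. It remains to show that $S=O(\eps^2B(\eps))$.

Write $\rho_l^2M_l=d\,h(M_l/d)$, where $h(x)=x/(e^x-1)$. The function $h$ is decreasing and at most $1$. For $x\ge\log2$ it satisfies
\[
h(640x)\le h(4x)=\frac{4h(x)}{1+e^x+e^{2x}+e^{3x}}\le\frac{h(x)}2 .
\]

\emph{Case $\eps<1$.} Here $M_j>M(\eps)>d\log2$. Hence $S\le2d\,h(M(\eps)/d)=2\eps^2M(\eps)$, and \eqref{A1} applies.

\emph{Case $\eps\ge1$.} We may assume that $B(\eps)$ is finite, so $k=k_B(\eps)$ is finite by \eqref{A2}. We claim that $M_{j+k}\ge d$. Otherwise, for all $j\le l<j+k$ the minimum in \eqref{eq:levels} equals $B(\rho_l)$, and so $\rho_{l+1}\le\varphi_B(\rho_l)$. Monotonicity gives $\rho_{j+k-1}\le\varphi_B^{k-1}(\eps)$. Since $\varphi_B^k(\eps)\le1$, we get $M_{j+k}\ge B(\varphi_B^{k-1}(\eps))\ge d$, a contradiction.

The first $k$ terms of $S$ are each at most $d$, and by the claim the remaining terms sum to at most $2d$. Thus $S\le3dk_B(\eps)$, and \eqref{A2} applies.
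\end{proof}

\subsection{Achievable profiles are admissible}\label{sec:lower}

The following inequality ties the budget at one scale to the budgets at $k$ finer scales.

\begin{lemma}[Hiding Lemma]\label{lem:hiding}
There is a universal constant $c_0\in(0,1/8]$ with the following property. Let $B$ be achievable, and put $G(n)=B\bigl(c_0\sqrt{d/(4n)}\bigr)$ for $n\ge1$. Let $k,n_0,\dots,n_k$ be positive integers such that each $n_{j+1}$ is a multiple of $4kn_j$ and $2(k+1)n_k\le d$. Then
\begin{equation}\label{eq:hiding}
\frac{G(n_0)}{kn_0}+\sum_{j=0}^{k-1}\frac{4k\,G(kn_j)}{n_{j+1}}\ge\frac38 .
\end{equation}
\end{lemma}

Compared with the iteration that defines $k_B$, this inequality loses a power of $k$ at each step. To remove the loss, we apply it at a scale where \eqref{A2} is nearly at its worst. Starting from such a scale, a constant number of iterations gains a factor $k$.

\begin{theorem}\label{thm:lower}
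There is a universal constant $C\ge1$ such that, if $B$ is achievable, then $\eps\mapsto C\,B(\eps/C)$ is admissible.
\end{theorem}

\begin{proof}
Condition \eqref{A1} follows from Lemma \ref{lem:single} when $C\ge8$. For \eqref{A2} we use the variable $x=d/\eps^2$. Let $g(x)=12G(2x)$. This function is nondecreasing, and Lemma \ref{lem:single} gives $g(x)\ge2x$ on $[1,d]$. Let $\kappa(x)$ be the least $i\ge1$ with $g^i(x)\ge d$, and put
\[
\lambda=\inf_{1\le x\le d}\frac{g(x)}{x\,\kappa(x)} .
\]
We have $\lambda>0$, since $\kappa(x)\le1+\log_2d$. We will show that $\lambda\ge1/120$.

Assume that $\lambda$ is finite. Choose $x\in[1,d]$ such that $g(x)/x\le2\lambda K$, where $K=\kappa(x)$. Put $k=\lfloor g(x)/x\rfloor+1$. Then
\[
g(x)<kx\qquad\text{and}\qquad 3\le k\le3\lambda K .
\]
It suffices to prove $K<40k$, so suppose that $K\ge40k$.

Let $x_i=g^i(x)$. For $i\le K/2$ we have $x_i<d$ and $\kappa(x_i)=K-i\ge K/2$. Therefore
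\[
x_{i+1}/x_i\ge\max\{2,\lambda K/2\}\ge\max\{2,k/6\}\ge k^{1/4}.
\]
In this range, four steps of the orbit gain at least a factor $k$.

Put $n_0=\lceil x\rceil$, and let $n_{j+1}$ be the least multiple of $4kn_j$ that is at least $16k^2G(kn_j)$. We claim that $n_j\le x_{17j+1}$ for $0\le j\le k$. This holds for $j=0$. If $j<k$ and $n_j\le x_i$ with $i=17j+1$, then $kn_j\le x_{i+4}<d$ and $g(kn_j)\le x_{i+5}<\infty$. Hence
\[
n_{j+1}\le4kn_j+16k^2G(kn_j)\le\bigl(2+\tfrac43k^2\bigr)g(kn_j)\le k^3x_{i+5}\le x_{i+17},
\]
which proves the claim. It follows that $2(k+1)n_k\le k^2n_k\le x_{17k+9}<d$. All indices used here are at most $20k\le K/2$.

The Hiding Lemma now applies. The first term of \eqref{eq:hiding} is less than $1/12$, because $G(n_0)\le g(x)/12<kn_0/12$. The sum is at most $1/4$, by the choice of the $n_j$. This contradicts \eqref{eq:hiding}, so $\lambda\ge1/120$.

Take $C$ large enough that $B'(\eps)=C\,B(\eps/C)$ is at least $120\,g(d/\eps^2)=1440\,B(c_0\eps/\sqrt8)$. In the variable $x$, the map $\varphi_{B'}$ becomes $x\mapsto B'(\sqrt{d/x})$, which dominates $g$. Thus $k_{B'}(\eps)\le\kappa(x)$, and $B'(\eps)\ge120g(x)\ge x\,k_{B'}(\eps)$. This is \eqref{A2}.
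\end{proof}

\subsection{Proof of the Hiding Lemma}\label{sec:hiding}

The proof has three steps. We place a Euclidean ball inside the problem on the cube, construct a random instance in that ball, and compare the runs with and without a large coordinate.

\subsubsection{From the cube to a ball}

\begin{theorem}[Kashin \cite{Kashin}]
There is a universal $c>0$ such that for every $d\ge2$ some subspace $E\subseteq\R^d$ of dimension $\lfloor d/2\rfloor$ satisfies $\norm u_1\ge c\sqrt d\,\norm u$ for all $u\in E$.
\end{theorem}

Let $c_0=\min\{c/2,1/8\}$. For $w\in E$ with $\norm w\le1$, the functional $u\mapsto c_0\sqrt d\,\ip uw$ on $E$ has norm at most $1/2$ with respect to $\norm\cdot_1$. By the Hahn--Banach theorem it is represented by a vector in $[-\frac12,\frac12]^d$. So there is a $v\in[0,1]^d$ with
\[
\ip uv=\tfrac12\ip u\one+c_0\sqrt d\,\ip uw\qquad\text{for all }u\in E .
\]
We use only contexts in $E$. After subtracting the known offset and dividing by $c_0\sqrt d$, we may regard $w$ as the hidden vector. In these units, $G(n)$ bounds the expected number of errors of size at least $1/\sqrt{4n}$. By averaging, it does so on random instances too.

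\subsubsection{Champions and decoys}

Put $a_j=n_j/n_0$. Choose $n_0$ mutually orthogonal subspaces of $E$, each of dimension $(k+1)a_k$, and call them \emph{blocks}. The blocks are constructed independently and played one after another. We describe one of them. Its orthonormal basis consists of vectors $f_i$ and $f_{j,i}$, for $1\le i\le a_k$ and $0\le j<k$.

Start with $A_k=\{1,\dots,a_k\}$. To obtain $A_j$, split $A_{j+1}$ into $a_j$ consecutive groups of equal size, and choose a uniformly random \emph{winner} in each group, independently. The only member $i^*$ of $A_0$ is the \emph{champion}. Let $\zeta$ be an independent fair bit. The component of $w$ in this block is
\[
\frac{\zeta f_{i^*}}{\sqrt{2n_0}}+\sum_{j=0}^{k-1}\sum_{i\in A_j}\frac{f_{j,i}}{\sqrt{2kn_j}} .
\]
Its squared norm is at most $1/n_0$, so $\norm w\le1$.

The block is played in passes $j=k-1,\dots,0$. Pass $j$ presents the contexts $(f_i+f_{j,i})/\sqrt2$ for $i\in A_{j+1}$, in increasing order. The value of this context is
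\[
\tau_j\one\{i\in A_j\}+\zeta\tau_*\one\{i=i^*\},\qquad\text{where }\tau_j=\frac1{\sqrt{4kn_j}},\quad\tau_*=\frac1{\sqrt{4n_0}} .
\]

\subsubsection{Comparing two runs}

Fix a block. Condition on the learner's random seed and on all other blocks. Say that the learner \emph{tests} $i$ in pass $j$ if its guess in the corresponding round exceeds $\tau_j$.

Consider the run with $\zeta=0$. Let $U_j$ be the number of winners tested in pass $j$, and let $V_j$ be the number of other candidates tested in that pass. Each of the latter tests is an error of size at least $\tau_j$. Let $\mathcal D$ be the event that the champion is tested in some pass of this run.

When the champion is presented and not tested, the answer is $+1$ for both values of $\zeta$. The values of all other contexts do not depend on $\zeta$. So outside $\mathcal D$ the two runs have the same guesses and answers, and the run with $\zeta=1$ makes $k$ errors of size at least $\tau_*$. If $Z$ is the number of such errors in this block in the run with $\zeta=1$, then
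\begin{equation}\label{eq:on}
\E Z\ge k\,(1-\Pr[\mathcal D]).
\end{equation}

Up to the end of pass $j$, the run with $\zeta=0$ depends only on $A_k,\dots,A_j$. Given these sets, the champion is uniform on $A_j$. Hence
\begin{equation}\label{eq:union}
\Pr[\mathcal D]\le\sum_{j=0}^{k-1}\frac{\E U_j}{a_j}.
\end{equation}

Let $q=a_{j+1}/a_j$ be the group size in pass $j$; it is a multiple of $4k$. The expected number of winners in the last $q/(4k)$ positions of their groups is $a_j/(4k)$. Consider any other position. Condition on $A_k,\dots,A_{j+1}$ and on which earlier candidates of this pass are winners. This information determines the guess. The current candidate is then a winner with probability at most $1/(1+q/(4k))$, which is at most $4k/q$ times the probability that it is not. Summing over positions,
\begin{equation}\label{eq:odds}
\E U_j\le\frac{a_j}{4k}+\frac{4k\,a_j}{a_{j+1}}\E V_j .
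\end{equation}

Together, \eqref{eq:on}, \eqref{eq:union} and \eqref{eq:odds} give
\[
\frac{\E Z}{k}+\sum_{j=0}^{k-1}\frac{4k\,\E V_j}{a_{j+1}}\ge\frac34 .
\]
Now remove the conditioning and sum over the $n_0$ blocks. Each value of $\zeta$ has probability $1/2$. So the terms $\E Z$ sum to at most $2G(n_0)$, and the terms $\E V_j$ sum to at most $2G(kn_j)$. Dividing by $2n_0$ gives \eqref{eq:hiding}.\qed

\subsection{Efficient implementation}\label{sec:time}

A tracker needs only $x$ and $P^{-1}$. Testing whether it is active takes $O(d^2)$ arithmetic operations, and so does an update, by the Sherman--Morrison formula. We create a tracker the first time it is inspected. By Lemma \ref{lem:defined}, only $O(\log(2dt))$ trackers exist after round $t$.

Thus round $t$ of CascadeSearch uses $O(d^2\log(2dt))$ real arithmetic operations (including square roots), stores that many numbers, and draws two random bits. In addition, \eqref{eq:levels} is evaluated once for each tracker. No past contexts are stored.

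\section{Deterministic algorithms}\label{sec:det}

Against a deterministic learner, the adversary can wait to see a guess before deciding on which side of it a large error lies. This forces more errors than the characterization allows.

\begin{theorem}\label{thm:det}
For $1\le\eps\le\sqrt d/4$ and $T\ge d$, every deterministic learner has an instance with $N(\eps)=\Omega\bigl((d/\eps^2)\log(2\eps)\bigr)$. In particular, its regret for the loss $e_t^\beta$ is $\Omega_\beta(d^{\beta/2}\log d)$.
\end{theorem}

\begin{proof}
Let $n$ be the least power of two with $n\ge8\eps^2$, and form $\lfloor d/n\rfloor$ blocks of $n$ coordinates. Let $h_1,\dots,h_n\in\{-1,1\}^n$ be the rows of a Hadamard matrix. In each block, the adversary runs a knockout tournament among the candidates $(\one+h_i)/2\in\{0,1\}^n$.

For a match between $i$ and $j$ it presents $u=(h_i-h_j)/\sqrt{2n}$. Put $c=\ip u\one/2$. Candidate $i$ gives the value $c+\sqrt{n/8}$, candidate $j$ gives $c-\sqrt{n/8}$, and every other candidate gives $c$. If the guess is at most $c$, the adversary answers $+1$ and $i$ advances. Otherwise it answers $-1$ and $j$ advances.

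Each answer is correct for every candidate except possibly the loser of that match. So the final winner is consistent with all answers, and in each of its $\log_2n$ matches the error is at least $\sqrt{n/8}\ge\eps$. Let $v$ consist of the final winners of all the blocks.
\end{proof}

\section{General loss functions}\label{sec:losses}

We conclude by evaluating the characterization on particular profiles. The first one strengthens the optimal bound for the symmetric loss. Let $\Lambda(\eps)=\log\eps/\log\log\eps$ for $\eps\ge e^e$, and $\Lambda(\eps)=e$ otherwise.

\begin{corollary}\label{cor:universal}
A single learner has $\E N(\eps)=O(M(\eps)\Lambda(\eps))$ for all $\eps>0$. It satisfies $\E\sum_te_t^\beta=O_\beta(d)$ for all $0<\beta<2$ simultaneously.
\end{corollary}

\begin{proof}
Let $B=AM\Lambda$ with a constant $A\ge8$. This function is nonincreasing, because for $\eps\ge1$ both $\eps M(\eps)$ and $\Lambda(\eps)/\eps$ are nonincreasing. For $\eps\ge1$ we have $M(\eps)\ge d/(2\eps^2)$, and so $\varphi_B(\eps)\le\eps/(2\sqrt{\Lambda(\eps)})$.

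Start the iteration at a large $\eps$. While the iterate exceeds $\exp(\sqrt{\log\eps})$, each step divides it by at least $(\log\eps)^{1/5}$. Every later step at least halves it. Hence $k_B(\eps)=O(\Lambda(\eps))$, with a constant independent of $A$. For large $A$ the profile is therefore admissible.

Theorem \ref{thm:upper} and $M(\eps/6)\le36M(\eps)$ give the first claim. The second follows from
\begin{equation}\label{eq:layer}
\E\sum_te_t^\beta=\beta\int_0^{3\sqrt d}\eps^{\beta-1}\E N(\eps)\,d\eps ,
\end{equation}
since $\eps^{\beta-1}\log(1+\eps^{-2})\Lambda(\eps)$ is integrable on $(0,\infty)$ for $0<\beta<2$.
\end{proof}

A learner who cares about only one scale can drop the factor $\Lambda$.

\begin{corollary}\label{cor:single}
For $0<\eps\le\sqrt d/8$, the minimax regret of the loss $\one\{e_t\ge\eps\}$ is $\Theta(M(\eps))$.
\end{corollary}

\begin{proof}
The lower bound is Lemma \ref{lem:single} applied at $8\eps$. For $\eps<6$, the upper bound is Corollary \ref{cor:universal}. Otherwise put $\delta=\eps/6$, and let $B$ equal $4d/\delta^2$ on $[\delta,\sqrt d]$ and $\infty$ below $\delta$. Then $k_B\le2$, so $B$ is admissible and Theorem \ref{thm:upper} applies.
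\end{proof}

In particular, a learner can keep the expected number of errors of order $\sqrt d$ bounded. This stops being possible as soon as the smaller errors are restricted, even by an exponentially growing budget. Below, $\log^*$ is the iterated logarithm.

\begin{corollary}\label{cor:tradeoff}
The infimum of the $\lambda\ge1$ for which $B(\eps)=\lambda\,\gamma(d/\eps^2)$ is achievable is
\[
\begin{cases}
\Theta(\log d/\log\log d)&\text{if }\gamma(n)=n,\\
\Theta_p(\log\log d)&\text{if }\gamma(n)=n^p\text{ with }p>1,\\
\Theta(\log^*d)&\text{if }\gamma(n)=2^n.
\end{cases}
\]
\end{corollary}

\begin{proof}
Rescaling $\eps$ by a constant changes $\lambda$ by a constant factor in the first two cases, and changes the base of the exponential in the third. By Theorems \ref{thm:upper} and \ref{thm:lower}, it therefore suffices to decide admissibility, allowing any fixed base greater than $1$. We may assume that $\lambda$ exceeds a large constant.

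Let $k$ be the number of iterations of $n\mapsto\lambda\gamma(n)$ needed to go from $1$ to at least $d$. Condition \eqref{A2} at $\eps=\sqrt d$ requires $\lambda=\Omega(k)$. Conversely, $\gamma(n)=\Omega(n)$ and $k_B(\eps)\le k$, so $B$ is admissible when $\lambda$ is a large enough multiple of $k$. In the three cases, for $\lambda\le d$, the number $k$ is respectively
\[
\Bigl\lceil\frac{\log d}{\log\lambda}\Bigr\rceil,\qquad
\frac{\log\log d-\log\log\lambda}{\log p}+O_p(1),\qquad
\log^*d-\log^*\lambda+O(1).
\]
Solving $\lambda=\Theta(k)$ gives the three rates.
\end{proof}

Since $M(\eps)\le d/\eps^2$, the first case shows that no learner attains the single-scale optimum $O(M(\eps))$ at all scales. The first two cases also settle the remaining power losses.

\begin{theorem}\label{thm:power}
The minimax regret of contextual search with loss $e_t^\beta$ is $\Theta_\beta(d)$ for $0<\beta<2$, $\Theta(d\log d/\log\log d)$ for $\beta=2$, and $\Theta_\beta(d^{\beta/2}\log\log d)$ for $\beta>2$.
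\end{theorem}

\begin{proof}
For $\beta<2$, combine Corollary \ref{cor:universal} with Lemma \ref{lem:single} at $\eps=1$.

Let $\beta\ge2$, and suppose that regret $R$ can be guaranteed for every horizon. Then $\E N(\eps)\le R\eps^{-\beta}$. So the profile $\lambda(d/\eps^2)^{\beta/2}$ is achievable with $\lambda=\max\{1,Rd^{-\beta/2}\}$, and Corollary \ref{cor:tradeoff} gives both lower bounds.

The upper bound for $\beta=2$ is Theorem \ref{thm:squared}. For $\beta>2$, fix $1<p<\beta/2$. By the proof of Corollary \ref{cor:tradeoff}, the profile $\lambda(d/\eps^2)^p$ is admissible for some $\lambda=O_\beta(\log\log d)$. Run CascadeSearch with this profile. By Theorem \ref{thm:upper} and \eqref{eq:layer}, its regret is
\[
O_\beta\Bigl(\lambda d^p\int_0^{3\sqrt d}\eps^{\beta-2p-1}\,d\eps\Bigr)=O_\beta\bigl(d^{\beta/2}\log\log d\bigr).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\footnotesize

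\bibitem{CLP} M.~C. Cohen, I.~Lobel and R.~Paes Leme. Feature-based dynamic pricing. \emph{Management Science}, 66(11), 2020.

\bibitem{Cosson} R.~Cosson, F.~Fusco, A.~Gupta, S.~Leonardi, R.~Paes Leme and M.~Russo. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.

\bibitem{Golden} S.~Golden. Lower bounds for the Helmholtz function. \emph{Physical Review}, 137, 1965.

\bibitem{Gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme and D.~P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem{Kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41(2), 1977.

\bibitem{KL} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.

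\bibitem{LPS} A.~Liu, R.~Paes Leme and J.~Schneider. Optimal contextual pricing and extensions. In \emph{SODA}, 2021. arXiv:2003.01703.

\bibitem{LPV} I.~Lobel, R.~Paes Leme and A.~Vladu. Multidimensional binary search for contextual decision-making. \emph{Operations Research}, 66(5), 2018. arXiv:1611.00829.

\bibitem{Novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{PPS} R.~Paes Leme, C.~Podimata and J.~Schneider. Corruption-robust contextual search through density updates. In \emph{COLT}, 2022.

\bibitem{PLS} R.~Paes Leme and J.~Schneider. Contextual search via intrinsic volumes. In \emph{FOCS}, 2018. arXiv:1804.03195.

\bibitem{SakaueSmall} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

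\bibitem{SakaueMatrix} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.

\bibitem{Thompson} C.~J. Thompson. Inequality with applications in statistical mechanics. \emph{Journal of Mathematical Physics}, 6, 1965.

\bibitem{TRW} K.~Tsuda, G.~R\"atsch and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{Journal of Machine Learning Research}, 6, 2005.

\end{thebibliography}

\end{document}
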